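# Action-Stable Offline Bandit Learning Is Baseline Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline bandit objective is *action-stable* if one prediction is optimal whichever action was logged. Brandfonbrener et al. (2021) showed that value regression has this property and that importance-weighted policy optimization does not. They left open what other stable methods exist. We show that stability amounts to learning, along with the policy, a *baseline* that lies between the best and second-best action values. This is strictly easier than learning values and strictly harder than learning a policy. We give a stable objective that needs only a policy and a baseline, and we show that every consistent stable objective computes both.

Our main theorems apply to arbitrary algorithms. On any problem class closed under relabeling actions, an algorithm that succeeds however the actions were logged can be converted into a baseline learner. So can an algorithm that gives a distribution-free upper bound on the optimal value. Both conversions are black-box and run in polynomial time. They square the sample size, and this is unavoidable.

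## 1 Introduction

There are two standard ways to learn a policy from logged bandit data. Value-based methods regress rewards on contexts and actions. Policy-based methods maximize an importance-weighted estimate of the value. Brandfonbrener et al. (2021) found that the two behave very differently when the model can interpolate. One prediction minimizes the square loss for every possible logged action, whereas the maximizer of the policy objective changes with the logged action. A large policy model therefore fits the randomness of the behavior policy.

This seems to force us to model the value of every action, even when the optimal policy is much simpler. Those authors noted that the policy objective becomes stable after subtracting a baseline that separates the best action from the rest. They suggested that finding such a baseline is generally as hard as learning the value function, and they proposed the study of other stable algorithms as future work.

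In this paper we determine what a stable method has to learn. The baseline is necessary and sufficient, and the value function is not needed.

For objectives that are sums over datapoints, the argument is short. The harder question is whether some other kind of algorithm could avoid the baseline, for example by matching datapoints or solving a saddle-point problem. We consider the two benefits that stability provides. The answer does not depend on how the actions were chosen, and a small held-out loss proves that the policy is nearly optimal. We show that an algorithm with either property contains a baseline learner, which can be extracted by running the algorithm on partly synthetic logs. The extraction uses no complexity measure and no knowledge of the model, so it applies to overparameterized models as it does to any other.

Our contributions are as follows.

- We give a stable objective over a policy and a baseline, and show that every consistent stable objective reduces to it (Theorem 1).
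- We prove regret bounds that assume nothing about the action values beyond a separating baseline. They cover interpolating networks of any width and logs without propensities (Theorems 2 and 3).
- We extract a baseline from any stable algorithm. For discrete action values, this characterizes stable learnability (Theorem 4 and Corollary 1).
- We show that every distribution-free upper bound on the optimal value is matched, problem by problem, by a learned baseline (Theorem 5).

## 2 Setup

### 2.1 Offline contextual bandit problem

There are $K\ge2$ actions. A context $x\sim P$ is drawn together with a reward vector $r\in[0,1]^K$. Given $x$, an action $a\sim\beta(\cdot|x)$ is drawn independently of $r$. The log consists of $N$ independent tuples $(x,a,r(a))$.

**Assumption 1 (Strict positivity).** $\beta(a|x)\ge\tau>0$ for all $x$ and $a$.

Let $Q(x,a)=\mathbb E[r(a)|x]$ and $V(\pi)=\mathbb E_x\sum_a\pi(a|x)Q(x,a)$. The regret of $\pi$ is $V(\pi^*)-V(\pi)$, where $\pi^*$ is optimal among all policies. We write $Q_{(1)}(x)\ge Q_{(2)}(x)$ for the two largest entries of $Q(x,\cdot)$. A problem is *noiseless* if $r=Q(x,\cdot)$. A *full-feedback example* is a pair $(x,Q(x,\cdot))$ with $x\sim P$.

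All maps are assumed measurable, and logarithms are natural. Running times count real arithmetic operations, calls to a given algorithm, and evaluations of the policies it returns.

### 2.2 Baselines

**Definition 1 (Separating pair).** A baseline is a function $b:\mathcal X\to[0,1]$. For a deterministic policy $\pi$, the pair $(\pi,b)$ *separates at* $x$ if
$$Q(x,\pi(x))\ge b(x)\ge Q(x,a)\quad\text{for all }a\ne\pi(x).$$
We write $\mathrm{err}(\pi,b)$ for the probability over $x$ that it does not.

Equivalently, $\pi(x)$ is optimal and $b(x)\in[Q_{(2)}(x),Q_{(1)}(x)]$.

Baselines also bound the optimal value. For every vector $r$ and number $b$,
$$\max_a r(a)\le b+\sum_a(r(a)-b)_+,\tag{1}$$
with equality exactly when $b$ lies between the two largest entries of $r$. This inequality goes back to Lai and Robbins (1976). It implies that every baseline satisfies
$$G(b):=\mathbb E\Big[b(x)+\sum_a(r(a)-b(x))_+\Big]\ \ge\ V(\pi^*).\tag{2}$$

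### 2.3 Algorithms

Our first definition carries the idea of action-stability from objectives to algorithms. Changing which actions were logged should not spoil the answer.

**Definition 2 (Stable algorithm).** Let $\mathcal Q$ be a class of value functions. An algorithm is *$(N,\epsilon,\tau)$-stable for $\mathcal Q$* if, given $N$ logged tuples and no information about $\beta$, it returns a policy with expected regret at most $\epsilon$. This must hold for every $P$, every reward distribution with $Q\in\mathcal Q$, and every $\beta\ge\tau$.

Regression over a small well-specified class is stable in this sense. Importance weighting is not, because it must be told $\beta$.

Our second definition covers algorithms that can verify their own success. When $\beta$ is known, $V(\pi)$ can be estimated on held-out data. Bounding the regret is then the same as bounding $V(\pi^*)$ from above.

**Definition 3 (Value bound).** Fix $P$, $\beta$ and a finite reward set $\mathcal R\subset[0,1]$ with $|\mathcal R|\ge2$. A randomized map $U$ from $N$ logged tuples to $[0,1]$ is an *$\alpha$-valid value bound* if $\mathbb E\,U\ge V(\pi^*)-\alpha$ on every noiseless problem with rewards in $\mathcal R$.

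Any distribution-free upper confidence bound of level $1-\alpha$, clipped to $[0,1]$, is $\alpha$-valid.

## 3 Action-stable objective functions

We allow an objective to have any set of predictions $\mathcal Y$, any map $\psi$ from predictions to action distributions, and any loss $\ell(a,r(a);y)$. These may depend on $x$ and on $p=\beta(\cdot|x)$, which we suppress. A prediction $y$ *fits* $(a,r(a))$ if it minimizes $\ell(a,r(a);\cdot)$.

Following Brandfonbrener et al. (2021), the objective is *action-stable* if for every $r\in[0,1]^K$ some $y$ fits $(a,r(a))$ for all $a$. To exclude trivial objectives, we call it *consistent* if for every $r$, each minimizer $y$ of $\sum_ap(a)\ell(a,r(a);y)$ has $\psi(y)$ supported on $\arg\max_a r(a)$.

Now let the prediction be a pair $(\pi,b)\in\Delta^K\times[0,1]$, and define the *gap objective*
$$\ell_{\rm gap}(a,r;\pi,b)=\frac{(1-\pi(a))\,(r-b)_++\pi(a)\,(b-r)_+}{p(a)}.\tag{3}$$
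For fixed $b$, this is the usual policy objective with a baseline, up to a term that does not involve $\pi$. The difference is that we keep this term and also minimize over $b$. Let $\Gamma(\pi,b)$ be the expected loss of a policy and a baseline.

**Lemma 1 (Stability of the gap objective).** *The gap objective is consistent and action-stable. On every problem,*
$$\Gamma(\pi,b)=G(b)-V(\pi)\ \ge\ V(\pi^*)-V(\pi).$$

So the risk is a duality gap. It also splits into a baseline term and a policy term, so a misspecified baseline class does not change which policy minimizes it. The next result says that no consistent stable objective asks for less.

**Theorem 1 (Every stable objective learns a baseline).** *For every consistent action-stable objective there is a map $b:\mathcal Y\to[0,1]$ with the following property. If $y$ fits $(a,r(a))$ for all $a$, then $(\psi(y),b(y))$ has zero gap loss at $(a,r(a))$ for all $a$. Consequently, for every problem and every model $f:\mathcal X\to\mathcal Y$,*
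$$\Gamma(\psi\circ f,\,b\circ f)\le\frac K\tau\,\Pr\big[f(x)\text{ does not fit }(a,r(a))\big].$$

Both proofs are in Appendix A.

**Objectives that predict only a policy.** Suppose that $\mathcal Y=\Delta^K$ and $\psi$ is the identity. For the reward vectors $(1/3,0,\dots,0)$ and $(1,2/3,0,\dots,0)$, consistency forces the same prediction. No baseline separates both vectors. Hence no such objective is both consistent and stable. This extends the instability lemma of Brandfonbrener et al. (2021) from linear losses to all consistent losses.

## 4 Regret bounds

We now show that a baseline is sufficient for learning. The proofs are in Appendix B.

### 4.1 Minimizing the gap objective

We consider finite classes and neural networks. For networks, contexts lie in the Euclidean unit ball, and $f$ is a ReLU network with weight matrices $W_1,\dots,W_D$, no biases, arbitrary widths and $K+1$ outputs. The policy is the Euclidean projection of the first $K$ outputs onto $\Delta^K$. The baseline is the last output clipped to $[0,1]$. Let $\|f\|=\prod_j\|W_j\|_F$.

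**Theorem 2 (Regret of the gap objective).**

*(i) Let $(\hat\pi,\hat b)$ minimize the empirical gap loss over a finite class $\Pi\times\mathcal B$. Let $\Gamma^*=\min_{\Pi\times\mathcal B}\Gamma$ and $\kappa=\log(2|\Pi||\mathcal B|/\delta)/(\tau N)$. With probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\le3\sqrt{\kappa\Gamma^*}+5\kappa.$$

*(ii) Suppose that some network with $\|f\|\le M$ has $\Gamma=0$. Let $\hat\pi$ be the policy of a minimum-norm network of the same architecture with zero training loss. Then*
$$\mathbb E[V(\pi^*)-V(\hat\pi)]\le\frac{9(K+1)M\sqrt D}{\tau\sqrt N}.$$

With noiseless rewards, a pair that separates everywhere has $\Gamma=0$. If the class contains such a pair, part (i) gives the usual fast rate for $\tau N$ full-feedback examples. Part (ii) shows that an interpolating policy network generalizes at every width, however irregular the rewards are on either side of the baseline.

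### 4.2 Learning without propensities

A separating pair also removes the need for importance weights, even when the rewards are noisy.

**Theorem 3 (A stable algorithm).** *For every finite set $\mathcal H$ of pairs, there is an algorithm that uses no information about $\beta$ and, on every problem, satisfies*
$$\mathbb E[V(\pi^*)-V(\hat\pi)]\le\frac{13}{\tau^2}\left(\min_{h\in\mathcal H}\mathrm{err}(h)+\sqrt{\frac{2\log(8|\mathcal H|^2)}N}\right).$$

The standard guarantee of this kind assumes that a finite class contains $Q$ (Chen and Jiang, 2019). That assumption is a special case, since we can pair the greedy policy of each candidate with its maximum value.

## 5 Action-stable algorithms

We now give our main results, which show that the baseline is also necessary.

### 5.1 Algorithms that succeed under any logging

A class $\mathcal Q$ is *symmetric* if it is closed under relabeling the actions by a permutation that is the same at every context. This only says that the names of the actions carry no information.

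**Theorem 4 (Every stable algorithm learns a baseline).** *Let $\mathcal Q$ be any symmetric class and let $\eta,\delta\in(0,1)$. Suppose that $\mathsf A$ is $(N,\eta^2/32,\eta/(2K))$-stable for $\mathcal Q$. There is a procedure with black-box access to $\mathsf A$ that, for every $Q\in\mathcal Q$ and every $P$, uses*
$$N^2\log(2N)\cdot\mathrm{poly}(K,1/\eta,1/\delta)$$
*full-feedback examples and returns a baseline $\hat b$. With probability at least $1-\delta$ over $\hat b$ and a fresh $x\sim P$,*
$$Q_{(2)}(x)-2\eta<\hat b(x)\le Q_{(1)}(x)\qquad\text{or}\qquad Q_{(1)}(x)-Q_{(2)}(x)<\eta.$$
*Constructing and evaluating $\hat b$ take time $\mathrm{poly}(N,K,1/\eta,1/\delta)$.*

The exception for near ties is needed, since a learner has nothing to do when all actions are equally good. For discrete values without ties we obtain an exact characterization.

**Corollary 1 (Stable learnability).** *Let $\mathcal Q$ be a symmetric class with values in $\{0,1/L,\dots,1\}$ and a unique best action at every context. The following are equivalent.*

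*(a) For all $\epsilon,\tau>0$ there is an $(N,\epsilon,\tau)$-stable algorithm for $\mathcal Q$, for some $N$.*

*(b) For every $\delta>0$ there is an algorithm that uses a fixed number of full-feedback examples and returns a pair with $\mathbb E\,\mathrm{err}\le\delta$, for all $P$ and all $Q\in\mathcal Q$.*

The proofs are in Appendix D. Two examples with $L=3$ and infinite $\mathcal X$ place stable learning strictly between value learning and policy learning.

**Values are not needed.** Let one unknown action have values in $\{2/3,1\}$ at every context, and let all others have values in $\{0,1/3\}$. Each entry of $Q$ contains an arbitrary bit, so $Q$ cannot be learned. But a constant policy with baseline $1/2$ separates everywhere, and Theorem 3 gives a stable algorithm.

**A learnable policy is not enough.** Consider the class
$$Q(x,a)=f(x)+\tfrac13\mathbb 1[a=a^*],\qquad f:\mathcal X\to\{0,2/3\}.\tag{4}$$
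One full-feedback example reveals $a^*$, and importance weighting also finds it quickly. But a separating baseline determines $f$, so the class is not stably learnable. If $f$ comes from a pseudorandom function family, then regression is stable with polynomially many samples, but Theorem 4 rules out every polynomial-time stable algorithm.

### 5.2 Algorithms that bound their own regret

The next theorem involves no class of problems, and its procedure uses only logged data.

**Theorem 5 (Every value bound learns a baseline).** *Let $P$ be atomless, let $\beta$ be known, and let $\epsilon\in(0,1]$.*

*(i) Let $U$ be an $\alpha$-valid value bound that uses $N\ge K/\tau$ tuples. There is a procedure with black-box access to $U$ that uses $N\lceil3N\epsilon^{-2}\log|\mathcal R|\rceil$ logged tuples and returns a baseline $\hat b$. On every problem with rewards in $\mathcal R$, noiseless or not,*
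$$\mathbb E\,G(\hat b)\le\mathbb E\,U+\alpha+\epsilon.$$
*Constructing and evaluating $\hat b$ take time $\mathrm{poly}(N,|\mathcal R|,1/\epsilon)$.*

*(ii) Conversely, any baseline learner, with $\lceil(\tau\alpha)^{-2}\rceil$ further tuples, gives an $\alpha$-valid value bound with $\mathbb E\,U\le\mathbb E\,G(\hat b)$ on every problem.*

The proof is in Appendix E. The condition $N\ge K/\tau$ can be met by letting $U$ ignore extra tuples.

Suppose that some method returns a policy $\hat\pi$ and reports the regret bound $U-V(\hat\pi)$. By Lemma 1 and Theorem 5, the expected gap risk of $(\hat\pi,\hat b)$ is at most the expected reported bound plus $\alpha+\epsilon$. Up to polynomial overhead, the held-out gap loss is therefore as strong as any distribution-free way of proving that a policy is nearly optimal.

### 5.3 How the baseline is extracted

Both proofs maintain a probabilistic model of the rewards given the context. We do not expect this model to become accurate, since $Q$ may be unlearnable.

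Suppose that the model is too uncertain to admit a good baseline. We then build a task on which the given algorithm must fail when rewards are drawn from the model. In Theorem 4, we arrange the logging so that the best two actions look identical. In Theorem 5, we hide a large optimal value in the unobserved rewards. The algorithm does well on real data, so it distinguishes real data from the model. Appendix C turns this into an update that lowers the model's log loss by order $1/N$, using order $N$ samples.

If instead the model admits a good baseline that fails on real data, a direct update lowers the log loss. The log loss is nonnegative, so order $N$ rounds suffice.

The resulting quadratic cost cannot be reduced.

**Proposition 1 (The square is necessary).** *Fix $K=2$ and sufficiently small constant accuracy parameters. In the setting of Theorem 4, and in that of Theorem 5(i), there are for every $d$ examples with $N=O(\sqrt d)$ in which every procedure that attains the conclusion needs more than $d/2$ samples.*

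The proof is in Appendix F.

## 6 Related work

### 6.1 Relation to Brandfonbrener et al. (2021)

That paper introduced action-stability and observed that a separating baseline stabilizes the linear policy objective. We show that the baseline is forced far more generally, and that it can be learned when the value function cannot.

### 6.2 Baselines and duality

For fixed $b$, the loss (3) is a weighted classification loss of the kind used by the offset tree (Beygelzimer and Langford, 2009) and residual weighted learning (Zhou et al., 2017). Joachims et al. (2018) tune a constant baseline. Primal-dual offline methods also learn a dual variable for each context, as part of a saddle-point problem (Rashidinejad et al., 2023).

Ji et al. (2023) use learned dual variables to obtain valid bounds on partially identified causal quantities. Theorem 5(ii) is an instance of their idea. Theorem 5(i) is the converse for the optimal value: every valid bound can be matched by one of this form.

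### 6.3 Limits of learning from logs

Robins and Ritov (1997) showed that estimators which ignore propensities fail over an unrestricted outcome model. Theorem 4 identifies what a policy learner without propensities must be able to learn, for every symmetric class and with running time taken into account. Mou et al. (2022) relate efficient off-policy evaluation to the fat-shattering dimension of the outcome class. Di et al. (2026) characterize context-free offline bandits with convex reward classes and a known behavior policy.

Lemma 5 below uses the familiar device of simulating noise by a random deterministic function, as in Barber (2020). Kong et al. (2020) showed that in linear models the optimal value can be estimated from fewer samples than are needed to learn a policy. Proposition 1 is a phenomenon of the same kind.

### 6.4 Learning from distinguishers

Vadhan (2017) and Kothari and Livni (2018) convert algorithms that refute random labels into learners, using the hybrid argument of Yao (1982). Updating a model until it fools a test follows Trevisan et al. (2009), Vadhan and Zheng (2012) and Dwork et al. (2021). Our extraction combines these ideas. The new ingredients are the tests built from bandit algorithms and an update that attains the optimal quadratic overhead.

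## 7 Discussion

We have characterized action-stability for objectives, for algorithms that succeed under any logging, and for algorithms that bound their own regret. In each case the object that must be learned is a baseline between the top two action values.

The results have limits. The extraction in Theorem 4 uses full-feedback examples. The implication from (b) to (a) in Corollary 1 is not computationally efficient. An efficient version would learn parities with noise, as one sees by giving value $2/3$ to the action named by an affine parity and $1/3$ to the other. Theorem 5 assumes finite reward precision and atomless contexts, since repeated contexts let a value bound average out reward noise. We have not tested the gap objective empirically.

A natural next question is what replaces the baseline in reinforcement learning with longer horizons.

---

# Appendix

## A Action-stable objectives

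**Proof of Lemma 1.** The numerator of (3) equals $(r-b)_+-\pi(a)(r-b)$. Hence
$$\sum_ap(a)\,\ell_{\rm gap}(a,r(a);\pi,b)=b+\sum_a(r(a)-b)_+-\langle\pi,r\rangle.$$
By (1), this is at least $\max_ar(a)-\langle\pi,r\rangle$. It is zero when $\pi$ selects a best action and $b=\max_ar(a)$. Each loss is nonnegative, so this prediction fits every action, which proves stability. Every minimizer has value zero, so its policy is optimal, which proves consistency. Taking expectations and using (2) gives the last claim. ∎

**Proof of Theorem 1.** Fix $y$, and let $R_a$ be the set of rewards $t$ such that $y$ fits $(a,t)$. If some $R_a$ is empty, the first claim is vacuous and we set $b(y)=0$. Otherwise, choose $c$ in the support of $\psi(y)$ and set $b(y)=\inf R_c$.

For every $r\in\prod_aR_a$, the prediction $y$ minimizes each loss and hence their weighted sum. By consistency, every action in the support of $\psi(y)$ maximizes $r$. Since $r(c)$ ranges freely over $R_c$, each such $r$ satisfies
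$$r(a)\le b(y)\le r(c)\quad\text{for all }a\ne c.$$
If the support is $\{c\}$, every gap loss vanishes. If the support contains another action, all supported actions have the same reward, which must then equal $b(y)$. Again every gap loss vanishes.

For the second claim, condition on $(x,r)$. The expected gap loss is at most $K$, and it is zero if $f(x)$ fits all actions. Otherwise $f(x)$ fails to fit the logged action with probability at least $\tau$. ∎

## B Regret bounds

**Proof of Theorem 2(i).** Let $\hat\Gamma$ be the empirical loss, let $\hat h=(\hat\pi,\hat b)$, and let $h^*$ minimize $\Gamma$. The loss lies in $[0,1/\tau]$. Apply the multiplicative Chernoff bound to each $h$ and Bernstein's inequality to $h^*$. With probability at least $1-\delta$,
$$\hat\Gamma(h)\ge\Gamma(h)-\sqrt{2\kappa\Gamma(h)}\ \text{ for all }h,\qquad\hat\Gamma(h^*)\le\Gamma^*+\sqrt{2\kappa\Gamma^*}+\kappa.$$
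Therefore
$$\Gamma(\hat h)-\sqrt{2\kappa\Gamma(\hat h)}\le\Gamma^*+\sqrt{2\kappa\Gamma^*}+\kappa.$$
Completing the square gives $\sqrt{\Gamma(\hat h)}\le\sqrt{\Gamma^*}+(1+\sqrt2)\sqrt\kappa$. Substituting this back gives $\Gamma(\hat h)-\Gamma^*\le3\sqrt{\kappa\Gamma^*}+5\kappa$. Finally, by Lemma 1,
$$\Gamma(\hat h)-\Gamma^*=\Big[G(\hat b)-\min_{\mathcal B}G\Big]+\Big[\max_\Pi V-V(\hat\pi)\Big],$$
and the first bracket is nonnegative. ∎

**Proof of Theorem 2(ii).** We use two published results, in which the $\sigma$'s are independent random signs.

- For scalar ReLU networks of depth $D$ with $\|f\|\le M$ and inputs in the unit ball, $\mathbb E\sup_f\frac1N\sum_i\sigma_if(x_i)\le(\sqrt{2D\log2}+1)M/\sqrt N$ (Golowich et al., 2018, Theorem 1, after rescaling the layers).
- If each $h_i$ is $C$-Lipschitz in Euclidean norm, then $\mathbb E\sup_f\sum_i\sigma_ih_i(f(x_i))\le\sqrt2\,C\,\mathbb E\sup_f\sum_{i,k}\sigma_{ik}f_k(x_i)$ (Maurer, 2016).

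A network with $\Gamma=0$ has zero training loss almost surely, so the learned network has norm at most $M$. Let $\ell_0$ be the numerator of (3). It is $1$-Lipschitz in each of $\pi(a)$ and $b$, so it is $\sqrt2$-Lipschitz in the network output. Its empirical mean at the learned network is zero. Symmetrization and the two results above give
$$\mathbb E\,\ell_0\le\frac{4(K+1)(\sqrt{2D\log2}+1)M}{\sqrt N}\le\frac{9(K+1)M\sqrt D}{\sqrt N}.$$
The claim follows from Lemma 1 and $\ell_{\rm gap}\le\ell_0/\tau$. ∎

**Proof of Theorem 3.** We select a pair by pairwise tests, in the style of minimum distance estimation (Devroye and Lugosi, 2001). For $h=(\pi,b)$, let $s_h(x,a)=-1$ if $a=\pi(x)$ and $s_h(x,a)=1$ otherwise. For a set $E$ of context-action pairs, define
$$\phi(h,E)=\mathbb E\big[\mathbb 1_E(x,a)\,s_h(x,a)\,(r(a)-b(x))\big].$$
Each $h'=(\pi',b')\in\mathcal H$ defines four test sets for $h$. We start from $\{\pi(x)\ne\pi'(x)\}$, intersect it with either $\{b\ge b'\}$ or $\{b<b'\}$, and then with either $\{a=\pi(x)\}$ or $\{a=\pi'(x)\}$. The algorithm returns the pair $\hat h=(\hat\pi,\hat b)$ whose largest empirical $\phi$ is smallest.

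Let $\zeta$ be the largest estimation error among these $4|\mathcal H|^2$ means. The summands lie in $[-1,1]$, so $\mathbb E\zeta\le\sqrt{2\log(8|\mathcal H|^2)/N}$. Let $h^\circ=(\pi^\circ,b^\circ)$ have the least error, and call that error $\delta^\circ$. Where $h^\circ$ separates, $s_{h^\circ}(Q-b^\circ)\le0$. Thus $\phi(h^\circ,E)\le\delta^\circ$ for every $E$. It follows that $\phi(\hat h,E)\le\delta^\circ+2\zeta$ for all test sets of $\hat h$. If we restrict these expectations to the contexts where $h^\circ$ separates, they are at most $s:=2\delta^\circ+2\zeta$.

Consider those contexts for which also $\hat\pi\ne\pi^\circ$. The regret there is $A+A^\circ$, where
$$A=b^\circ(x)-Q(x,\hat\pi(x))\ge0,\qquad A^\circ=Q(x,\pi^\circ(x))-b^\circ(x)\ge0.$$
Let $X_+$ be the part where $d:=\hat b-b^\circ\ge0$. Its two tests give
$$\mathbb E\big[\mathbb 1_{X_+}\beta(\hat\pi(x)|x)(A+d)\big]\le s,\qquad\mathbb E\big[\mathbb 1_{X_+}\beta(\pi^\circ(x)|x)(A^\circ-d)\big]\le s.$$
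The first implies $\mathbb E[\mathbb 1_{X_+}(A+d)]\le s/\tau$. The second then implies $\mathbb E[\mathbb 1_{X_+}A^\circ]\le(s+s/\tau)/\tau$. So $X_+$ contributes regret at most $3s/\tau^2$. The part where $\hat b<b^\circ$ is symmetric, with $A$ and $A^\circ$ exchanged and $d$ replaced by $-d$. The total regret is at most $\delta^\circ+6s/\tau^2\le13(\delta^\circ+\zeta)/\tau^2$. ∎

## C Updating a model with a test

Let $\mathcal D$ be a distribution on pairs $(v,y)$, where $y$ lies in a finite set $Y$. A *model* is a conditional distribution $\nu(y|v)$ bounded away from zero. Let $\mathcal D_\nu$ draw $v$ as in $\mathcal D$ and then draw $y\sim\nu(\cdot|v)$. Our potential is the log loss
$$\Phi(\nu)=\mathbb E_{\mathcal D}[-\log\nu(y|v)]\ge0.$$
The uniform model has $\Phi=\log|Y|$.

**Lemma 2 (Update from one datapoint).** *Suppose that $g$ is bounded and $g(v,\cdot)$ takes values in an interval of length $\rho(v)$. Let $\nu^+(y|v)\propto\nu(y|v)e^{g(v,y)}$. Then*
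$$\Phi(\nu)-\Phi(\nu^+)\ge\mathbb E_{\mathcal D}\,g-\mathbb E_{\mathcal D_\nu}g-\mathbb E\rho(v)^2/8.$$

*Proof.* The left side equals $\mathbb E_{\mathcal D}\,g-\mathbb E_v\log\sum_y\nu(y|v)e^{g(v,y)}$. Apply Hoeffding's lemma for each $v$. ∎

**Lemma 3 (Update from a test on $n$ datapoints).** *Let $T$ be a randomized map from $n$ datapoints to $[0,1]$, and let $\lambda\in(0,1]$. From $n$ fresh samples of $\mathcal D$ one can construct a model $\nu^+$ with*
$$\Phi(\nu)-\mathbb E\,\Phi(\nu^+)\ge\frac\lambda n\Big(\mathbb E_{\mathcal D_\nu^n}T-\mathbb E_{\mathcal D^n}T-\frac\lambda2\Big).$$
*Given $\nu(\cdot|v)$, computing $\nu^+(\cdot|v)$ takes $n|Y|$ calls to $T$.*

*Proof.* Draw samples $z_j=(v_j,y_j)$ for $j\le n$, a seed $\omega$ for $T$, and a uniform index $i\le n$. For each $k\le n$ and $j>i$, independently draw $y_j^k\sim\nu(\cdot|v_j)$ and set $z_j^k=(v_j,y_j^k)$. Define
$$w(v,y)=\frac1n\sum_{k=1}^n\exp\big(-\lambda T(z_1,\dots,z_{i-1},(v,y),z_{i+1}^k,\dots,z_n^k;\omega)\big),$$
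$$Z(v)=\sum_y\nu(y|v)w(v,y),\qquad\nu^+(y|v)=\frac{\nu(y|v)w(v,y)}{Z(v)}.$$
The construction does not use $z_i$, so $z_i$ can serve as an independent test point:
$$\Phi(\nu)-\mathbb E\,\Phi(\nu^+)=\mathbb E[\log w(z_i)-\log Z(v_i)].\tag{5}$$

For $0\le j\le n$, let $W_j$ be the expectation of $e^{-\lambda T}$ when $\omega$, all of $v_1,\dots,v_n$, and $y_1,\dots,y_j$ are held fixed and the remaining labels are drawn from $\nu$. Condition on $(\omega,i,z_1,\dots,z_n)$. Then $w(z_i)$ has mean $W_i$ and $Z(v_i)$ has mean $W_{i-1}$. By Jensen's inequality, the conditional mean of $\log Z(v_i)$ is at most $\log W_{i-1}$.

Next, $w(z_i)$ is an average of $n$ conditionally independent variables in $[e^{-\lambda},1]$, so its variance is at most $(1-e^{-\lambda})^2/(4n)$. On this interval the second derivative of $\log$ is at least $-e^{2\lambda}$. By Taylor's theorem, the conditional mean of $\log w(z_i)$ is at least
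$$\log W_i-\frac{(e^\lambda-1)^2}{8n}\ge\log W_i-\frac{3\lambda^2}{8n}.$$
The average over $i$ telescopes, so (5) is at least
$$\frac1n\Big(\mathbb E\log W_n-\mathbb E\log W_0-\frac{3\lambda^2}8\Big).$$
Here $\mathbb E\log W_n=-\lambda\mathbb E_{\mathcal D^n}T$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\log W_0\le\log\mathbb E_{\mathcal D_\nu^n}e^{-\lambda T}\le-\lambda\mathbb E_{\mathcal D_\nu^n}T+\lambda^2/8.$$
Combining these bounds proves the lemma. ∎

**Running time.** We will apply these updates repeatedly. In each round we store the sampled points, the synthetic labels, the seed, and the current model's values at the sampled contexts. To evaluate the latest model at a new context, we compute all earlier models at that context in order. The costs of the rounds therefore add, even when $T$ itself consults the current model.

## D Stable algorithms

### D.1 Proof of Theorem 4

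Set
$$\gamma=\frac\delta{4K^2},\qquad S=\lceil32N/\eta\rceil,\qquad n=\lceil8(N+1)/\gamma^2\rceil.$$
We learn one baseline for each unordered pair of actions. Fix a pair and name its actions $1$ and $2$.

**Labels.** From a full-feedback example, form the label $y=(u_1,u_2,m,e,\xi)$ as follows.

- The numbers $u_1,u_2,m$ are $Q(x,1),Q(x,2),Q_{(1)}(x)$, rounded down to multiples of $1/S$.
- The bit $e$ is $1$ exactly when $\{Q(x,1),Q(x,2)\}=\{Q_{(1)}(x),Q_{(2)}(x)\}$ and $Q_{(1)}(x)-Q_{(2)}(x)\ge\eta$.
- The pair $\xi$ consists of a uniform action $a'\in\{3,\dots,K\}$ and a Bernoulli reward with mean $Q(x,a')$. It is omitted if $K=2$.

Let $Y$ be the set of all tuples of this format with $u_1,u_2\le m$, and with $u_1\ne u_2$ whenever $e=1$. Then $|Y|\le4K(S+1)^3$. We apply Appendix C with $v=x$ and with $\mathcal D$ the law of $(x,y)$.

Write $y\succ y'$ if $e=1$ and $\min(u_1,u_2)\ge m'+\eta$. This implies $m>m'$, so it cannot hold in both directions. For a model $\nu$, define
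$$q(\nu)=\Pr[y\succ y'],\qquad x\sim P,\quad y,y'\sim\nu(\cdot|x)\text{ independently}.$$

**Step 1: If $q(\nu)$ is small, the model has a good baseline.** Let $b_\nu(x)$ be the largest multiple $t$ of $1/S$ in $[0,1]$ with $\nu(m<t\,|\,x)\le\gamma$. Then $\nu(m\le b_\nu(x)\,|\,x)>\gamma$. Define the error event
$$B_\nu=\{m<b_\nu(x)\}\cup\{e=1,\ \min(u_1,u_2)\ge b_\nu(x)+\eta\}.$$
If $y$ is in the second set and $m'\le b_\nu(x)$, then $y\succ y'$. Hence
$$\mathcal D_\nu(B_\nu)\le\gamma+q(\nu)/\gamma.\tag{6}$$

**Step 2: If $q(\nu)$ is large, $\mathsf A$ detects the model.** For $y\succ y'$, set $c=m'+\eta/2$ and
$$\theta_a(y,y')=\frac{c-u_a'}{u_a-u_a'}\quad(a=1,2),\qquad\theta_a(y,y')=\frac12\quad(a>2).$$
For $a=1,2$ we have $c-u_a'\ge\eta/2$, $u_a-c\ge\eta/2$ and $u_a-u_a'\le1$. So every $\theta_a$ lies in $[\eta/2,1-\eta/2]$, and
$$\theta_au_a+(1-\theta_a)u_a'=c\qquad(a=1,2).\tag{7}$$

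We now define a filter on datapoints $(x,y)$. Draw $\tilde y\sim\nu(\cdot|x)$ and a uniform action $a$.

- If $y\succ\tilde y$, accept with probability $\theta_a(y,\tilde y)$ and call the point *high*.
- If $\tilde y\succ y$, accept with probability $1-\theta_a(\tilde y,y)$.
- Otherwise, reject.

An accepted point produces a logged tuple. If $a\le2$, the tuple has context $x$, action $a$ and a Bernoulli reward with mean $u_a$. If $a>2$, the tuple is $(x,\xi)$.

The test $T$ filters $n$ datapoints and returns $0$ if fewer than $N+1$ are accepted. Otherwise it tosses a fair coin to decide whether to exchange the names of actions $1$ and $2$ in the first $N$ tuples. It runs $\mathsf A$ on those tuples and undoes the exchange in the returned policy. It then looks at the next accepted point. If that point is not high, $T$ returns $0$. If it is high, $T$ returns the probability that the policy fails to choose $\arg\max_{a\le2}u_a$ there.

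Under either $\mathcal D$ or $\mathcal D_\nu$, conditionally on enough acceptances, these $N+1$ points are independent draws from the law of an accepted point.

*Real data.* Under $\mathcal D$, the entries $(u_1,u_2,m,e)$ are functions of $x$, and acceptance does not depend on $\xi$. Let $\rho(x)$ be the probability that $y\succ\tilde y$ or $\tilde y\succ y$. Given $x$ and $a$, the acceptance probability lies in $[\eta\rho(x)/2,\rho(x)]$, and it is the same for all $a>2$. So the accepted tuples form a bandit log with some context distribution and a behavior policy bounded below by $\eta/(2K)$.

The mean rewards in this log are within $1/S$ of $Q$. Replacing them by $Q$ changes the law of $N$ tuples by at most $N/S\le\eta/32$ in total variation. After this replacement, the guarantee for $\mathsf A$ applies for either coin value, because $\mathcal Q$ is symmetric. At a high point, $\arg\max_{a\le2}u_a$ is optimal and every other action loses at least $\eta$. Therefore
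$$\mathbb E_{\mathcal D^n}T\le\frac{\eta^2/32}\eta+\frac\eta{32}=\frac\eta{16}.\tag{8}$$

*Model data.* Under $\mathcal D_\nu$, the labels $y$ and $\tilde y$ are exchangeable given $x$. Condition on $x$ and on the unordered pair of labels, and suppose that one is $\succ$ the other. Then $y$ is equally likely to be either one. Each value of $a$ is accepted with probability $\frac12\theta_a+\frac12(1-\theta_a)=\frac12$. By (7), an accepted reward is Bernoulli with mean $c$ for both $a=1$ and $a=2$. This has three consequences.

- The law of an accepted tuple is unchanged by exchanging actions $1$ and $2$.
- An accepted point is high with probability at least $\eta/2$.
- The overall acceptance probability is $2q(\nu)\cdot\frac12=q(\nu)$.

By the first, the output of $\mathsf A$, the coin and the final point are independent. After the exchange is undone, the policy therefore chooses the designated action with probability at most $1/2$ on average. If $q(\nu)\ge\gamma^2$, the number of acceptances has mean at least $8(N+1)$. By Chebyshev's inequality it is at least $N+1$ with probability at least $1/2$. Thus
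$$q(\nu)\ge\gamma^2\quad\Longrightarrow\quad\mathbb E_{\mathcal D_\nu^n}T\ge\frac12\cdot\frac\eta2\cdot\frac12=\frac\eta8.\tag{9}$$

**Step 3: Iteration.** Let $\lambda=\eta/16$, $g_0=\lambda^2/(2n)$ and $J=\lceil\log|Y|/(g_0\gamma)\rceil$. Start from the uniform model and run at most $J$ rounds.

In each round, estimate $\mathcal D(B_\nu)$ and $q(\nu)$ from $O(\gamma^{-4}\log(J/\gamma))$ fresh examples. By Hoeffding's inequality, all estimates in all rounds are within $\gamma^2/2$ with probability at least $1-\gamma$. Then act as follows.

1. If the estimate of $\mathcal D(B_\nu)$ is at most $5\gamma$, stop and return $b_\nu$.
2. Otherwise, if the estimate of $q(\nu)$ is at least $3\gamma^2/2$, update by Lemma 3 with the test $T$.
3. Otherwise, update by Lemma 2 with $g=\gamma\mathbb 1_{B_\nu}$.

If no round stops, return the zero baseline.

Suppose that a round's estimates are accurate. In case 1, $\mathcal D(B_\nu)\le6\gamma$. In case 2, (8) and (9) show that $\Phi$ decreases by at least $g_0$ in conditional expectation. In case 3, $\mathcal D(B_\nu)\ge4\gamma$, while (6) gives $\mathcal D_\nu(B_\nu)\le3\gamma$. So $\Phi$ decreases by at least $7\gamma^2/8\ge g_0$.

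Let $R$ count the updates made before the procedure ends or an estimate is first inaccurate. Summing the conditional decreases and using $\Phi\ge0$ gives $g_0\,\mathbb ER\le\log|Y|$. By Markov's inequality, $\Pr[R\ge J]\le\gamma$. So with probability at least $1-2\gamma$, the procedure returns a baseline whose error event has probability at most $6\gamma$. Over the procedure and a fresh context together, the error event has probability at most $8\gamma$.

**Step 4: Combining the pairs.** Let $\hat b$ be the pointwise maximum of the baselines learned for all pairs. With probability at least $1-8\gamma\binom K2\ge1-\delta$, none of their error events occurs. In that case every baseline is at most $m\le Q_{(1)}(x)$. If also $Q_{(1)}(x)-Q_{(2)}(x)\ge\eta$, then some pair has $e=1$. Its baseline exceeds $\min(u_1,u_2)-\eta>Q_{(2)}(x)-2\eta$.

Each pair uses $J(n+O(\gamma^{-4}\log(J/\gamma)))$ examples. Since $\log|Y|=O(\log(2KN/\eta))$, the total is as claimed. The running time is polynomial by the remark at the end of Appendix C. ∎

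### D.2 Proof of Corollary 1

Assume (a). Apply Theorem 4 with $\eta=1/(2L)$ and failure probability $\delta/2$, and round $\hat b$ up to a multiple of $1/L$. There are no near ties, so the result lies in $[Q_{(2)}(x),Q_{(1)}(x)]$ with probability at least $1-\delta/2$.

To obtain the policy, simulate a uniformly logged dataset from full-feedback examples and run a stable algorithm with regret $\delta/(4L)$. Take its most probable action at each context. Where this action is suboptimal, the returned policy has regret at least $1/(2L)$. So it is suboptimal with probability at most $\delta/2$. This proves (b).

Assume (b), with sample size $n$ at error $\delta$. We use the enumeration of Hopkins et al. (2024). Take $n$ contexts from the log, fix a random seed, and run the full-feedback algorithm on all $(L+1)^{Kn}$ assignments of values to these contexts. Let $\mathcal H$ be the set of outputs. One assignment is the true one, so $\mathbb E\min_{\mathcal H}\mathrm{err}\le\delta$. Apply Theorem 3 to the rest of the log. Taking $\delta=\epsilon\tau^2/26$ and $O(nK\log(L+1)/(\epsilon^2\tau^4))$ further tuples proves (a). ∎

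## E Value bounds

We apply Appendix C with $v=(x,a)$, $y=r(a)\in\mathcal R$, and $\mathcal D$ the law of a logged tuple. For a model $\nu$, define
$$G_\nu(b)=\mathbb E_x\Big[b(x)+\sum_a\mathbb E_{y\sim\nu(\cdot|x,a)}(y-b(x))_+\Big].$$
In this appendix, $b_\nu(x)$ denotes the smallest $t\in\mathcal R$ with $\sum_a\nu(y>t\,|\,x,a)\le1$. The following coupling is due to Lai and Robbins (1976). We include a proof for discrete rewards.

**Lemma 4 (Coupling).** *For each $x$ there is a law on $\mathcal R^K$ with marginals $\nu(\cdot|x,a)$, such that under these laws*
$$\mathbb E\max_ar(a)=G_\nu(b_\nu)=\min_bG_\nu(b).$$

*Proof.* Fix $x$ and let $t=b_\nu(x)$. Then
$$\sum_a\nu(y>t\,|\,x,a)\le1\le\sum_a\nu(y\ge t\,|\,x,a).$$
The second inequality follows from the minimality of $t$, or holds trivially if $t=\min\mathcal R$. So we can choose $w_a\in[\nu(y>t|x,a),\nu(y\ge t|x,a)]$ with $\sum_aw_a=1$.

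Split each marginal into an upper part of mass $w_a$, supported on $[t,1]$, and a lower part of mass $1-w_a$, supported on $[0,t]$. Draw $c\sim w$. Draw $r(c)$ from its normalized upper part and every other reward from its normalized lower part. The marginals are correct, and (1) holds with equality at $b=t$. This gives the first equality. Applying (1) to any other baseline gives the second. ∎

**Lemma 5 (Value bounds on model data).** *If $P$ is atomless and $U$ is $\alpha$-valid, then every model satisfies $\mathbb E_{\mathcal D_\nu^N}U\ge G_\nu(b_\nu)-\alpha$.*

*Proof.* Write the coupling of Lemma 4 as $r=F(x,\omega)$ with $\omega$ uniform on $[0,1]$. Partition $\mathcal X$ into $k$ cells of mass $1/k$, and draw an independent uniform $\omega_j$ for each cell. Every draw defines a noiseless problem with rewards $F(x,\omega_{\mathrm{cell}(x)})$. The average optimal value of these problems is $G_\nu(b_\nu)$. By validity, the mean of $U$ under this mixture is at least $G_\nu(b_\nu)-\alpha$.

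Given contexts in distinct cells, the rest of the log has the same law under the mixture as under $\mathcal D_\nu^N$. The two laws therefore differ by at most $N^2/k$ in total variation. Let $k\to\infty$. ∎

**Proof of Theorem 5(i).** Let $\nu_1$ be uniform and let $J=\lceil3N\epsilon^{-2}\log|\mathcal R|\rceil$. In round $t\le J$, put $b_t=b_{\nu_t}$ and make two updates.

First, obtain $\nu_t'$ from $\nu_t$ by Lemma 2 with
$$g(x,a,y)=\frac\epsilon N\cdot\frac{(y-b_t(x))_+}{\beta(a|x)}.$$
Since $\mathbb E[\beta(a|x)^{-2}]\le K/\tau\le N$,
$$\Phi(\nu_t)-\Phi(\nu_t')\ge\frac\epsilon N\Big(G(b_t)-G_{\nu_t}(b_t)-\frac\epsilon8\Big).\tag{10}$$
The function $g$ is nondecreasing in $y$, so each $\nu_t'(\cdot|x,a)$ stochastically dominates $\nu_t(\cdot|x,a)$. Hence $G_{\nu_t'}(b)\ge G_{\nu_t}(b)\ge G_{\nu_t}(b_t)$ for every $b$.

Second, obtain $\nu_{t+1}$ from $\nu_t'$ by Lemma 3 with $T=U$, $n=N$ and $\lambda=\epsilon$. By Lemma 5 and the last inequality, conditionally on the earlier rounds,
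$$\Phi(\nu_t')-\mathbb E\,\Phi(\nu_{t+1})\ge\frac\epsilon N\Big(G_{\nu_t}(b_t)-\alpha-\mathbb E_{\mathcal D^N}U-\frac\epsilon2\Big).\tag{11}$$

When we add (10) and (11), the term $G_{\nu_t}(b_t)$ cancels. The total decrease of $\Phi$ over all rounds is at most $\log|\mathcal R|$. Therefore
$$\frac1J\sum_{t=1}^J\mathbb E\,G(b_t)\le\mathbb E_{\mathcal D^N}U+\alpha+\frac{5\epsilon}8+\frac{N\log|\mathcal R|}{\epsilon J}\le\mathbb E_{\mathcal D^N}U+\alpha+\epsilon.$$
Return $\hat b=\frac1J\sum_tb_t$. The function $G$ is convex, so $\hat b$ satisfies the same bound. The procedure uses $NJ$ tuples, and its running time is polynomial by Appendix C. ∎

**Proof of Theorem 5(ii).** Let $\hat G$ be the average of $\hat b(x)+(r(a)-\hat b(x))_+/\beta(a|x)$ over the further tuples, and set $U=\min(1,\hat G)$. Each term lies in $[0,1/\tau]$. Given $\hat b$, the average has mean $G(\hat b)\ge V(\pi^*)$ and standard deviation at most $\alpha$. Hence
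$$G(\hat b)\ge\mathbb E[U\,|\,\hat b]\ge\min(1,G(\hat b))-\alpha\ge V(\pi^*)-\alpha.\qquad∎$$

## F The quadratic overhead

**Proof of Proposition 1.** A block of $k=\lceil2\sqrt d\rceil+1$ independent draws from any distribution on $d$ points contains a repeat with probability at least $1/2$. Indeed, the probability of no repeat is largest for the uniform distribution, where it is at most $e^{-k(k-1)/(2d)}$.

**Stable algorithms.** Use the class (4) with $K=2$ and $\mathcal X=\{1,\dots,d\}$. In each block, find the first repeated context. If its two tuples have different actions, record the reward of action 1 minus that of action 2. In all other cases record $0$.

The record lies in $[-1,1]$. The two actions differ with probability at least $\tau$, so the mean of the record has magnitude at least $\tau/6$, and its sign identifies $a^*$. By Hoeffding's inequality, the sign of the average over $O(\tau^{-2}\log(1/\epsilon))$ blocks gives regret at most $\epsilon$. This is a stable algorithm with $N=O(\sqrt d)$.

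Now take $P$ and $f$ uniform, $\eta\le1/12$ and $\delta<1/4$. The acceptable intervals for $\hat b(x)$ under the two values of $f(x)$ are disjoint. After at most $d/2$ examples, a fresh context is unseen with probability at least $1/2$. Any procedure therefore fails with probability at least $1/4$ on average over $f$.

**Value bounds.** Let $P$ be uniform on $[0,1]$, split into $d$ equal cells. Let $\beta$ be uniform and $\mathcal R=\{0,1\}$. From each block, take the first pair of tuples that share a cell, if there is one. A constant number of blocks yields $j=\lceil\alpha^{-2}\log(1/\alpha)\rceil$ such pairs with probability at least $1-\alpha$. Set $U=1$ if there are fewer than $j$ pairs or if one of the first $j$ has unequal rewards. Otherwise, let $U$ be the reward of one further tuple.

By symmetry, the cell of each pair is uniform. Let $s$ be the probability that a pair has unequal rewards. If $s\ge\alpha^2$, then $\mathbb E\,U\ge1-(1-s)^j\ge1-\alpha$. If $s<\alpha^2$, then on a noiseless problem
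$$V(\pi^*)-\mathbb E\,r(a)=\tfrac12\mathbb E|r(1)-r(2)|\le\sqrt{\mathbb E\,\mathrm{Var}(r(a)\,|\,\mathrm{cell})}=\sqrt{s/2}\le\alpha,$$
while $\mathbb E\,U\ge\mathbb E\,r(a)$. So $U$ is $\alpha$-valid, with $N=O(\sqrt d)$.

Finally, let $r(1)=r(2)=f(\mathrm{cell}(x))$ for a uniform $f\in\{0,1\}^d$. Then $\mathbb E\,U\le V(\pi^*)+\alpha$, and $G(b)-V(\pi^*)=\mathbb E|f-b|$. With at most $d/2$ tuples, the latter is at least $1/4$ on average over $f$. The conclusion of Theorem 5(i) would make it at most $2\alpha+\epsilon$, which is impossible when $\alpha,\epsilon\le1/20$. ∎
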